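# Efficient Bayes-Optimal Reweighting of Uncalibrated Black-Box Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box classifier is often adapted to a new task by multiplying its $m$ predicted probabilities by class weights. Efficient methods for choosing these weights are known to reach the Bayes optimum when the predictions are accurate probabilities. We remove this requirement. We assume only that some reweighting makes the optimal decision, by a gap of $\gamma$ in expected gain. The data distribution, the miscalibration and the label noise are otherwise arbitrary.

Our method, CellPlugin, finds weights within $\epsilon$ of the Bayes optimum for any linear metric, in time polynomial in $m$, $1/\gamma$ and $1/\epsilon$. It also returns a region of probability $1-\epsilon$ on which every decision is optimal. If it may choose which examples to label, it needs $\tilde O(m^2\gamma^{-3}\log(1/\epsilon))$ labels, and the quadratic dependence on $m$ is necessary. The polynomial-time guarantee extends to Tsybakov noise and, for accuracy with fixed $\gamma$, to vector scaling. With no condition on the gap, we prove a superpolynomial statistical query lower bound.

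## 1 Introduction

Suppose that a practitioner receives class probabilities from a proprietary model and holds some labeled examples from her own task. She cannot retrain the model, so she rescales each class by a weight and predicts the largest entry. She may reasonably believe that good weights exist, for instance because the main change is in the class frequencies. She has much less reason to believe the probabilities themselves. The model may be overconfident on some inputs and underconfident on others, and its ordering of the losing classes may be meaningless.

Devic et al. (2025) proposed CWPlugin for this setting. It avoids an exponential grid search by tuning each class against one reference class. Their consistency theorem covers linear diagonal metrics and assumes that the model outputs the true conditional label distribution. They leave open the effects of uncalibrated predictions and of the choice of reference class. Behind both is the following question:

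> *If some reweighting of a black box makes the right decisions, can it be found efficiently **without trusting the predicted probabilities**?*

There are reasons to expect a negative answer. Finding the best weights on a sample is NP-hard, since it contains minimum feedback arc set. For binary halfspaces, the corresponding promise is Massart noise, under which reaching the Bayes error is hard for statistical query algorithms.

**Contributions.** We answer the question positively whenever the optimal decision usually wins by an inverse-polynomial gap.

In Section 3.1 we introduce CellPlugin. It rests on a property of optimal assignments: one can split unlabeled points into $m$ cells of prescribed sizes so that, *whatever the unknown weights are*, some cell $i$ consists entirely of points that they assign to class $i$.

In Section 3.2 we prove our main result. From any $n$ points with noisy labels, CellPlugin identifies the optimal decision on all but $\tilde O(m^2/\gamma^3)$ points, and with high probability it makes no mistakes. A linear program then gives a single vector of weights with nearly Bayes optimal performance.

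In Section 3.3 we reduce the number of labels to logarithmic in $1/\epsilon$, with optimal dependence on $m$ up to logarithms. We also give a version that uses only noisy evaluations of a possibly nonlinear metric. In Section 4 we show that a condition on the gap is needed, and we treat richer post-processors.

### 1.1 Related Work

Plugin methods for confusion-matrix metrics are developed by Narasimhan et al. (2022), and for black-box metrics by Hiranandani et al. (2021). Their bounds include the estimation error of the class probabilities. This error need not be small in our setting.

Our assumption is the multiclass form of the noise conditions of Massart and Nédélec (2006) and Tsybakov (2004). For halfspaces under arbitrary distributions, Diakonikolas et al. (2019) efficiently attain error close to the *largest* noise rate. Attaining the Bayes error is hard in the statistical query model (Chen et al., 2020; Diakonikolas and Kane, 2022). Multiclass linear classifiers are hard in that model even under random classification noise (Diakonikolas et al., 2025). Stronger positive results restrict the feature distribution (Diakonikolas et al., 2020, 2026).

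Reweightings also include rules that choose the highest-ranked available class. For these rules with adversarial labels, Emamjomeh-Zadeh et al. (2021) obtain a logarithmic approximation online, and show that matching the optimum is as hard as learning DNF formulas. Hanneke and Yang (2015) study distribution-free label complexity without computational constraints. To our knowledge, no polynomial-time method was known to attain the Bayes optimum under our assumption.

We use several existing ideas. The link between optimal assignments and additively weighted partitions is classical (Aurenhammer et al., 1998), and Lemma 2 uses the usual cyclic exchange argument. Our reuse of labels follows the stability approach to adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016), with per-point accounting in the spirit of Gupta et al. (2010) and Kaplan et al. (2021). Learning with abstentions and no mistakes is due to Rivest and Sloan (1988). Repeating such a learner on the undecided region is a standard route to active learning (Kane et al., 2017).

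## 2 Preliminaries

Let $D$ be a target distribution on $\mathcal X\times[m]$, where $m\ge2$, and write $\eta_k(x)=\Pr[y=k\mid x]$. A black box $b$ maps each $x$ to a probability vector with positive rational entries. Running times may depend polynomially on the bit length of the input. For $w\in\mathbb R^m_{>0}$, define

$$h_w(x)=\arg\max_{k\in[m]} w_k\,b(x)_k,$$

with ties broken toward the smallest index.

**Metrics and Confusion Matrices.** A classifier $h$ has confusion matrix $\mathbf C^h_{y,k}=\Pr[\text{label }y,\ h(x)=k]$. A *linear metric* is $f(h)=\sum_{y,k}G_{y,k}\mathbf C^h_{y,k}$ for a gain matrix $G\in[0,1]^{m\times m}$. Accuracy corresponds to $G=I$, but $G$ need not be diagonal.

The expected gain of predicting $k$ at $x$ is $r_k(x)=\sum_y\eta_y(x)G_{y,k}$. The Bayes value is $f^*=\mathbb E\max_k r_k(x)$, and the *regret* of $h$ is $f^*-f(h)$.

**Definition 1.** Fix weights $w^*$, let $h^*=h_{w^*}$, and let $\gamma\in(0,1]$. The *gap* and the *shortfall* at $x$ are

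$$\operatorname{gap}(x)=r_{h^*(x)}(x)-\max_{k\ne h^*(x)}r_k(x),\qquad \xi(x)=\max\Big\{0,\ 1-\frac{\operatorname{gap}(x)}{\gamma}\Big\}.$$

We call $w^*$ *$(\gamma,\nu)$-optimal* if $\mathbb E\,\xi(x)\le\nu$.

For accuracy with $\nu=0$, this says that $h^*(x)$ is the most likely label by at least $\gamma$. Its probability may be far below $1/2$, and the other probabilities need not be related to $b$. No geometric margin is assumed. Positive $\nu$ allows some points with a small or negative gap.

Our method sees $x$ only through $b(x)$, so one may also replace $x$ by $b(x)$ throughout. The assumption then says that the best *post-processing* of $b$ is a reweighting, and $f^*$ is its value.

## 3 Learning Class Weights without Calibration

We describe the method in Section 3.1, state its guarantees in Section 3.2, and reduce its label cost in Section 3.3. All proofs are in Appendix A.

### 3.1 The CellPlugin Method

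Pairwise tuning can fail under Definition 1. Take two equally likely points:

| | $b$ | $\eta$ |
|---|---|---|
| $x$ | $(0.6,\ 0.1,\ 0.3)$ | $(0.6,\ 0,\ 0.4)$ |
| $x'$ | $(0.2,\ 0.7,\ 0.1)$ | $(0,\ 0.6,\ 0.4)$ |

Equal weights are Bayes optimal for accuracy, with gap $0.2$. The ratio $b_1/b_3$ is the same at both points, and label 3 is more frequent than label 1. With reference class 3, CWPlugin therefore prefers class 3 to class 1 at $x$, even with unlimited data. The comparison is corrupted by $x'$, where neither class is optimal.

A comparison is reliable on a set where one of the two classes is always optimal. Such a set can be placed in a short list without looking at any labels.

**Lemma 2 (Pure cell).** Let $(C_1,\dots,C_m)$ be a partition of finitely many indexed points into nonempty cells. Suppose that it maximizes $\prod_i\prod_{j\in C_i}b(x_j)_i$ among partitions with the same cell sizes. Then for every $w$ there is a class $i$ such that $h_w(x_j)=i$ for all $j\in C_i$.

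Fix a cell size $q$. For a set $R$ with $|R|\ge mq$, let $\mathrm{Split}(R,k)$ be such a maximizing partition with $|C_i|=q$ for every $i\ne k$. We call $C_k$ the *core* and the other cells *challengers*. Computing the split is a transportation problem, which we solve deterministically without using labels.

We compare each challenger with class $k$. If one wins, relabeling its cell increases the expected gain. If none wins, then no challenger is pure, so Lemma 2 forces the core to be pure.

Since labels are reused, we add noise to each comparison. The procedure $\mathrm{Test}(C,i,k)$ draws a fresh standard Gumbel variable $Z$, with $\Pr[Z\le z]=\exp(-e^{-z})$, and accepts if

$$s+\frac Z\kappa\ge\frac{\gamma q}{2},\qquad\text{where } s=\sum_{j\in C}(G_{y_j,i}-G_{y_j,k}).$$

Given $n\ge2$, a failure probability $\delta\in(0,1)$, and a bound $B$ on the total shortfall of the sample, set

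$$T=\Big\lceil\frac8\gamma\Big\rceil\lceil\log_2n\rceil,\quad \ell=\ln\frac{160n^2}{\gamma\delta},\quad \kappa=\frac{\gamma}{640(T+\ell)},\quad q=\Big\lceil\max\Big\{\frac{8\ell}{\kappa\gamma},\,4B\Big\}\Big\rceil.$$

Thus $q=O(\ell^2/\gamma^3+B)$.

**Algorithm 1: CellPlugin**

```text
Input: sample (b(x_j), y_j) for j in [n]; G, γ, δ, B.
Initialize: U = [n] (uncertified points); g(j) = 1 for all j.
for sweep t = 1, ..., T:
    Set R_k = {j in U : g(j) = k} for every k.
    for k = 1, ..., m:
        while |R_k| ≥ mq:
            (C_1, ..., C_m) = Split(R_k, k).
            Run Test(C_i, i, k) for every i ≠ k.
            for each accepted i:
                Set g = i on C_i and remove C_i from R_k.
            if no test accepted:
                Certify C_k with label k; remove C_k from R_k and U.
Output: weights w such that h_w agrees with every certified label.
```

The final step is a linear program. If it is infeasible, the algorithm outputs equal weights.

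**Discussion.** Every class serves as the reference for the points it currently holds. A point that moves is not examined again until the next sweep. An accepted cell need not be pure, so a move can make individual points worse. The analysis needs only that moves help on average.

The certified points also determine decisions on new inputs. Let $\theta_{ki}$ be the largest ratio $b(x_j)_i/b(x_j)_k$ over points certified as $k$, or $0$ if there are none. Define the *safe region*

$$\mathcal O=\bigcup_k\mathcal O_k,\qquad \mathcal O_k=\{x:\ b(x)_i/b(x)_k\le\theta_{ki}\text{ for all }i\ne k\}.$$

### 3.2 Analysis

Our first guarantee holds for an arbitrary fixed set of points. Only the labels and the tests are random.

**Theorem 3 (Certification).** Fix $w^*$ and points $x_1,\dots,x_n$ with $\sum_j\xi(x_j)\le B$. Draw the labels $y_j\sim\eta(x_j)$ independently. Algorithm 1 runs in time polynomial in $n$, $m$, $1/\gamma$ and $\log(1/\delta)$. With probability at least $1-\delta$, every certified label equals $h^*(x_j)$, and at most $3m^2q$ points remain uncertified.

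The main result follows by generalizing from the sample to the safe region.

**Theorem 4 (Bayes-optimal reweighting).** There is an absolute constant $K\ge1$ with the following property. Let $D$, $b$ and $G$ be arbitrary, and let $w^*$ be $(\gamma,\nu)$-optimal. Given $\gamma$, $\nu$, $\delta$ and $n$ independent labeled examples, CellPlugin returns $w$ and $\mathcal O$ in polynomial time such that, with probability at least $1-\delta$,

$$h_w=h^*\text{ everywhere on }\mathcal O,\qquad \Pr[x\notin\mathcal O]\le Km^2\left(\nu+\frac{\ln^2(2n/(\gamma\delta))}{\gamma^3n}\right).$$

On this event, the regret of $h_w$ is at most $\Pr[x\notin\mathcal O]+\gamma\nu$.

Under Massart noise, where $\nu=0$, regret $\epsilon$ therefore takes $\tilde O(m^2/(\gamma^3\epsilon))$ examples. The gap may also vanish near the decision boundary.

**Corollary 5 (Tsybakov noise).** Suppose that $h_{w^*}$ is Bayes optimal and $\Pr[\operatorname{gap}(x)<t]\le At^\alpha$ for all $t>0$, for known $A\ge1$ and $\alpha>0$. With probability $1-\delta$, weights with regret at most $\epsilon$ can be found using time and examples $(Am/\epsilon)^{O(1+1/\alpha)}\operatorname{polylog}(1/\delta)$.

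### 3.3 Reducing the Number of Labels

Once a region is safe, no more labels are needed there.

**Theorem 6.** Let $\epsilon\in(0,1/2]$, and suppose that $w^*$ is $(\gamma,\nu)$-optimal with $\nu\le\epsilon/(16Km^2)$. Suppose that the learner draws unlabeled points and may request their labels. In time polynomial in $m$, $1/\gamma$, $1/\epsilon$ and $\log(1/\delta)$, it can return $w$ and $\mathcal O$ such that, with probability $1-\delta$, we have $h_w=h^*$ on $\mathcal O$ and $\Pr[x\notin\mathcal O]\le\epsilon$. The number of labels is

$$O\left(\frac{m^2}{\gamma^3}\,\log\frac1\epsilon\;\log^2\frac{m\log(2/\epsilon)}{\gamma\delta}\right).$$

Although there are only $m$ weights, the factor $m^2$ is unavoidable.

**Proposition 7.** Let $\gamma\le1/2$ and $\epsilon<4\gamma/m^2$. Consider an active learner that attains accuracy regret at most $\epsilon$ with probability $2/3$ whenever $(\gamma,0)$-optimal weights exist. On some such instance, it requests $\Omega(m^2/\gamma^2)$ labels in expectation, whatever its running time.

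Lemma 2 also applies when labels are hidden and the metric can only be measured approximately. In this case the metric need not be linear or concave.

**Proposition 8.** Fix $n$ points and an objective $F:[m]^n\to[0,1]$ on their labelings. Suppose that there are $w^*$ and known $q$ and $\Delta\in(0,1]$ with the following property: whenever $q$ points all have current label $k$ and $h^*$-label $i\ne k$, relabeling them as $i$ increases $F$ by at least $\Delta$. Then $O(m^2/\Delta)$ evaluations of $F$, each with error at most $\Delta/6$, suffice to find weights that agree with $h^*$ on all but $m^2q$ points. The time is polynomial in $n$, $m$ and $1/\Delta$.

## 4 Scope of the Guarantee

### 4.1 A Condition on the Gap Is Needed

One might hope to ignore points with a small gap, since mistakes there cost little. However, these points can hide the weights needed elsewhere.

A statistical query algorithm accesses $D$ through expectations of functions into $[-1,1]$, each answered within a tolerance $\tau$. The next result adapts the conjunction lower bounds of Feldman (2011) and Chen et al. (2020).

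**Proposition 9.** Suppose only that some reweighting is Bayes optimal for accuracy. A statistical query algorithm that attains regret $1/(16m^2)$ with probability $2/3$, using $Q$ queries of tolerance $\tau$, must have $Q/\tau^2\ge m^{\Omega(\log m)}$. This holds even if it knows the distribution of $x$ and may output any classifier.

### 4.2 Richer Post-Processors

Vector scaling (Guo et al., 2017) fits a slope and an offset for each class. More generally, let $\phi_k(x)\in\mathbb Q^d$ be known features, and let $h_\vartheta(x)=\arg\max_k\langle\vartheta_k,\phi_k(x)\rangle$, with the same tie rule. Vector scaling has $d=2$. A different argument gives polynomial time whenever $d$ and the gap are fixed.

**Theorem 10.** Suppose that some $h_{\vartheta^*}$ has accuracy gap at least $\gamma$ almost surely. In time $(md/(\gamma\epsilon\delta))^{O(d/\gamma^2)}$, one can find $\vartheta$ such that $\Pr[h_\vartheta(x)\ne h_{\vartheta^*}(x)]\le\epsilon$ with probability $1-\delta$.

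## 5 Limitations and Conclusions

Our bounds leave several gaps. The label complexity is tight in $m$ up to logarithms, but it scales as $\gamma^{-3}$ against a lower bound of $\gamma^{-2}$. With passive labels, empirical risk minimization needs a number of examples nearly linear in $m$, and we do not know whether an efficient method can match this. The shortfall is amplified by $m^2$, so Theorem 4 does not cover substantially misspecified decision rules. We have not optimized the constants or evaluated the method experimentally.

Within these limits, calibration is unnecessary for efficient and optimal reweighting. It is enough that the black box, suitably weighted, puts the right class first.

## References

- Aurenhammer, Hoffmann and Aronov (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica*.
- Bassily, Nissim, Smith, Steinke, Stemmer and Ullman (2016). Algorithmic stability for adaptive data analysis. *STOC*.
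- Boucheron, Bousquet and Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.
- Chen, Koehler, Moitra and Yau (2020). Classification under misspecification: halfspaces, generalized linear models, and evolvability. *NeurIPS*.
- Cheng, Jiang, Munagala and Wang (2019). Group fairness in committee selection. *EC*.
- Devic, Choudhary, Srinivasan, Genc, Kveton and Hiranandani (2025). An efficient plugin method for metric optimization of black-box models. arXiv:2503.02119.
- Diakonikolas, Gouleakis and Tzamos (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.
- Diakonikolas, Iakovidis and Ma (2026). Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428.
- Diakonikolas and Kane (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*.
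- Diakonikolas, Kontonis, Tzamos and Zarifis (2020). Learning halfspaces with Massart noise under structured distributions. *COLT*.
- Diakonikolas, Ma, Ren and Tzamos (2025). Statistical query hardness of multiclass linear classification with random classification noise. *ICML*.
- Dwork, Feldman, Hardt, Pitassi, Reingold and Roth (2015). Preserving statistical validity in adaptive data analysis. *STOC*.
- Emamjomeh-Zadeh, Wei, Luo and Kempe (2021). Adversarial online learning with changing action sets: efficient algorithms with approximate regret bounds. *ALT*.
- Feldman (2011). Distribution-independent evolvability of linear threshold functions. *COLT*.
- Guo, Pleiss, Sun and Weinberger (2017). On calibration of modern neural networks. *ICML*.
- Gupta, Ligett, McSherry, Roth and Talwar (2010). Differentially private combinatorial optimization. *SODA*.
- Hanneke and Yang (2015). Minimax analysis of active learning. *JMLR*.
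- Hébert-Johnson, Kim, Reingold and Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Hiranandani, Mathur, Narasimhan, Fard and Koyejo (2021). Optimizing black-box metrics with iterative example weighting. *ICML*.
- Kane, Lovett, Moran and Zhang (2017). Active classification with comparison queries. *FOCS*.
- Kaplan, Mansour and Stemmer (2021). The sparse vector technique, revisited. *COLT*.
- Massart and Nédélec (2006). Risk bounds for statistical learning. *Annals of Statistics*.
- Narasimhan, Ramaswamy, Tavker, Khurana, Netrapalli and Agarwal (2022). Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.
- Rivest and Sloan (1988). Learning complicated concepts reliably and usefully. *AAAI*.
- Tsybakov (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*.

## A Proofs

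### A.1 Full Analysis of CellPlugin

**Proof of Lemma 2.** Suppose that each $C_i$ contains a point $z_i$ with $\sigma(i):=h_w(z_i)\ne i$. The map $\sigma$ has a cycle of length at least two. For every $i$ on the cycle,

$$w_{\sigma(i)}\,b(z_i)_{\sigma(i)}\ge w_i\,b(z_i)_i.$$

By the tie rule, this is strict when $\sigma(i)>i$, which happens at least once on the cycle. Multiplying the inequalities cancels the weights and gives $\prod_i b(z_i)_{\sigma(i)}>\prod_i b(z_i)_i$. Moving each $z_i$ on the cycle to $C_{\sigma(i)}$ preserves the cell sizes and increases the objective, a contradiction. ∎

For a test $(C,i,k)$, define

$$\bar s=\sum_{j\in C}\big(r_i(x_j)-r_k(x_j)\big).$$

Call the test *wrong* if it accepts with $\bar s\le\gamma q/4$ or rejects with $\bar s\ge3\gamma q/4$. The set $C$ depends on earlier uses of the same labels, so a direct concentration bound does not apply.

**Lemma 11.** For fixed points and independent labels, the probability that Algorithm 1 runs a wrong test is at most $\delta$.

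*Proof.* Each pass through the while loop removes at least $q$ indices from some $R_k$. Hence there are at most $Tmn/q$ tests. This is at most $n^2$, because $q\ge T$ and because $m\le n$ if any test is run. Each index lies in at most one accepted test per sweep, and so in at most $T$ overall.

The *transcript* $a$ is the sequence of test outcomes. Given the points, it determines which tests are run and which are wrong. Given the labels and earlier outcomes, a test rejects with probability $e^{-\lambda}$, where $\lambda=\exp(\kappa(s-\gamma q/2))$.

*Step 1: one label has little influence on the transcript.* Fix an index $j$ and all other labels. Let $P_y(a)$ be the probability of transcript $a$ when $y_j=y$. Let $H_y(a)$ be the sum of $\lambda$ over rejected tests that contain $j$.

Changing $y_j$ affects only tests containing $j$. It changes $s$ by at most $2$, and hence $\lambda$ by a factor of at most $e^{2\kappa}$. The function $1-e^{-\lambda}$ is increasing, concave and zero at $0$, so each acceptance probability also changes by a factor of at most $e^{2\kappa}$. Therefore, for all $y,y'$,

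$$\frac{P_y(a)}{P_{y'}(a)}\le\exp\big(2\kappa T+(e^{2\kappa}-1)H_y(a)\big).\tag{1}$$

To bound $H_y$, follow the run under $P_y$. Let $H$ be the partial sum so far, and let $N$ count the accepted tests containing $j$. A test containing $j$ multiplies $e^{H/2}2^{-N}$ by a factor with conditional mean

$$e^{-\lambda/2}+\tfrac12(1-e^{-\lambda})=1-\tfrac12(1-e^{-\lambda/2})^2\le1.$$

Since $N\le T$, it follows that $\mathbb E\,e^{H_y/2}\le2^T$. By Markov's inequality, $H_y\le2T+2\ell$ except with probability $e^{-\ell}$. On this event, the exponent in (1) is at most $10\kappa(T+\ell)=\gamma/64$.

Let $\bar P=\sum_{y'}\eta_{y'}(x_j)P_{y'}$. Averaging over $y'$ gives

$$P_y(a)\le e^{\gamma/64}\bar P(a)\quad\text{outside a set of }P_y\text{-probability at most }e^{-\ell}.\tag{2}$$

*Step 2: the first wrong test has small expected deviation.* Let $E$ be the event that some test is wrong. On $E$, let $(C,i,k)$ be the first wrong test. Put $\chi=1$ if it accepted and $\chi=-1$ otherwise. Define $W=\mathbf 1_E\,\chi\,(s-\bar s)$.

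Let $I_j(a)$ indicate that $E$ holds and $j\in C$. Then $W=\sum_jW_j(a,y_j)$, where

$$W_j(a,y)=I_j(a)\,\chi\,\big(G_{y,i}-G_{y,k}-r_i(x_j)+r_k(x_j)\big).$$

For every fixed $a$, we have $\sum_y\eta_y(x_j)W_j(a,y)=0$. Also $W_j+2I_j\in[0,4]$. Condition on the other labels, apply (2) to this nonnegative function, and average. This gives

$$\mathbb E[W_j+2I_j]\le2e^{\gamma/64}\,\mathbb EI_j+4e^{-\ell}.$$

Now $\sum_jI_j=q\mathbf 1_E$ and $2(e^{\gamma/64}-1)\le\gamma/16$. Summing over $j$,

$$\mathbb EW\le\frac{\gamma q}{16}\Pr[E]+4ne^{-\ell}.\tag{3}$$

*Step 3: a wrong test needs a large deviation.* Except with probability $2n^2e^{-\ell}$, every Gumbel variable satisfies $|Z|\le\ell$, and thus $|Z|/\kappa\le\gamma q/8$. In that case, $E$ implies $W\ge\gamma q/8$. Since $W\ge-2q$ always,

$$\mathbb EW\ge\frac{\gamma q}{8}\Pr[E]-6qn^2e^{-\ell}.\tag{4}$$

Combining (3) and (4) gives $\Pr[E]\le160n^2e^{-\ell}/\gamma=\delta$. ∎

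**Proof of Theorem 3.** By Lemma 11, we may assume that no test is wrong.

*Correctness.* Suppose that $h^*=i$ throughout a challenger cell $C_i$. Then

$$\bar s\ge\sum_{j\in C_i}\operatorname{gap}(x_j)\ge\gamma(q-B)\ge3\gamma q/4,$$

so its test accepts. If all tests of a split reject, the cell supplied by Lemma 2 must therefore be the core. Hence every certified label is correct.

*Progress.* Let $U_t$ be the uncertified set before sweep $t$, and put $u_t=|U_t|$. At the end of a sweep, each $R_k$ has fewer than $mq$ elements. So at least $u_{t+1}-m^2q$ points move during sweep $t$.

Put $L=\lceil8/\gamma\rceil$, and follow the quantity $\sum_{j\in U_t}r_{g(j)}(x_j)$ through sweeps $t,\dots,t+L-1$. It stays in $[0,u_t]$. Each accepted test moves $q$ points and increases it by more than $\gamma q/4$. Since $u_t$ is nonincreasing,

$$\frac{\gamma L}{4}\,(u_{t+L}-m^2q)\le u_t,\qquad\text{and so}\qquad u_{t+L}\le\frac{u_t}{2}+m^2q.$$

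After $\lceil\log_2n\rceil$ such blocks, at most $1+2m^2q\le3m^2q$ points remain.

*Running time.* Each split can be computed by successive shortest paths, with products in place of sums of logarithms. Path values are products of polynomially many input numbers and their reciprocals, so exact arithmetic takes polynomial time. The random tests can be simulated with arbitrarily small error using polynomial precision.

The final linear program requires $w_k\ge1$ for all $k$. For each point $x_j$ certified as $k$ and each $i\ne k$, it also requires

$$w_kb(x_j)_k-w_ib(x_j)_i\ge\mathbf 1[i<k].$$

A sufficiently large multiple of $w^*$ is feasible. ∎

**Proof of Theorem 4.** Since $\xi\in[0,2/\gamma]$, a Chernoff bound shows that, with probability at least $1-\delta/3$,

$$\sum_j\xi(x_j)\le B:=2\nu n+\frac2\gamma\ln\frac3\delta.$$

Apply Theorem 3 with this $B$ and failure probability $\delta/3$.

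Let $w$ be any weight vector that agrees with the certified labels. If $x\in\mathcal O_k$ and $i\ne k$, then some point $x_j$ certified as $k$ satisfies

$$\frac{b(x)_i}{b(x)_k}\le\frac{b(x_j)_i}{b(x_j)_k}\le\frac{w_k}{w_i}.$$

The last inequality is strict when $i<k$. Hence $h_w(x)=k$. This applies both to the output and to $w^*$, so they agree on $\mathcal O$.

We use the relative VC inequality (Boucheron et al., 2005, Theorem 5.1). It implies that if a family of sets has at most $\Pi$ traces on any $2n$ points, then, with probability $1-\delta/3$, every member $V$ satisfies

$$\Pr[V]\le2\widehat{\Pr}[V]+\frac{4\ln(12\Pi/\delta)}{n}.$$

The complement of $\mathcal O$ is determined by fewer than $m^2$ thresholds, so we may take $\Pi=(2n+1)^{m^2}$. It contains no certified point, so its empirical probability is at most $3m^2q/n$. Substituting the value of $q$ gives the claimed bound.

Finally, $f^*-f(h^*)=\mathbb E\max\{0,-\operatorname{gap}(x)\}\le\gamma\nu$, and $f(h^*)-f(h_w)\le\Pr[x\notin\mathcal O]$. ∎

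**Proof of Corollary 5.** The gap is nonnegative almost surely, so $\mathbb E\xi\le\Pr[\operatorname{gap}(x)<\gamma]\le A\gamma^\alpha$. Apply Theorem 4 with $\gamma=(\epsilon/(4KAm^2))^{1/\alpha}$ and $\nu=A\gamma^\alpha$. ∎

### A.2 Results on Labels and Metric Queries

**Proof of Theorem 6.** Run at most $J=\lceil\log_2(1/\epsilon)\rceil$ stages, and put $\delta'=\delta/(2J)$. Let $n_0$ be a sufficiently large constant multiple of $m^2\gamma^{-3}\ln^2(m/(\gamma\delta'))$.

At each stage, let $V$ be the complement of the safe regions found so far. Draw $\lceil2n_0/\epsilon\rceil$ unlabeled points, and stop if fewer than $n_0$ lie in $V$. By Chernoff bounds, except with probability $\delta'$, stopping implies $\Pr[V]\le\epsilon$ and continuing implies $\Pr[V]\ge\epsilon/4$.

If we continue, label the first $n_0$ points in $V$. They are independent draws from $D$ conditioned on $V$. Under this distribution, the expected shortfall is at most $4\nu/\epsilon\le1/(4Km^2)$. By Theorem 4 and the choice of $n_0$, with probability $1-\delta'$ the certified labels are correct and the new safe region covers at least half of $V$.

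At termination, $\Pr[V]\le\epsilon$. Fit $w$ to the certified points from all stages, and let $\mathcal O$ be the union of the safe regions. The proof of Theorem 4 shows that $h_w=h^*$ on $\mathcal O$. At most $Jn_0$ labels are used. ∎

**Proof of Proposition 7.** Divide the classes into sets $A$ and $A'$ whose sizes differ by at most one. Use the uniform distribution on $M=\lfloor m^2/4\rfloor$ points $x_{ac}$, for $a\in A$ and $c\in A'$. Let $b(x_{ac})$ be proportional to $1$ on $a$ and $c$, and to $1/10$ elsewhere.

The base instance has weights $4$ on $A$ and $1$ on $A'$. Alternative $(a,c)$ changes $w_a$ to $2$ and $w_c$ to $3$. This changes the winner at $x_{ac}$ and nowhere else. At each point, the label is the winner with probability $(1+\gamma)/2$, and the other member of the pair otherwise. Every instance has gap $\gamma$.

Regret below $\gamma/M$ requires the correct decision at every point. The learner therefore distinguishes the base instance from each alternative with probability $2/3$. For alternative $(a,c)$, only labels at $x_{ac}$ are informative. Each contributes KL divergence $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$.

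Let $N_{ac}$ count these requests. The chain rule and data processing give $3\gamma^2\,\mathbb EN_{ac}\ge\frac13\ln2$ under the base instance. Summing over the $M$ pairs proves the claim. ∎

**Proof of Proposition 8.** Maintain a labeling $g$. In each round, split every class of $g$ that has at least $mq$ points. Evaluate $g$ and each of the at most $m(m-1)$ labelings obtained by moving one challenger cell. Adopt one whose observed improvement is at least $2\Delta/3$.

Each adopted move increases $F$ by at least $\Delta/3$, so there are at most $3/\Delta$ moves. A pure challenger always qualifies. When no move qualifies, Lemma 2 therefore shows that $g=h^*$ on every core. The cores omit at most $m^2q$ points. Fit weights to them by linear programming. ∎

### A.3 Results from Section 4

**Proof of Proposition 9.** Let $m$ be large, $d=m-1$ and $t=\lfloor\log_2m\rfloor$. Draw $x$ uniformly from $\{0,1\}^d$, and set

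$$b(x)\propto(4^{x_1},\dots,4^{x_d},2).$$

For a hidden set $S\subseteq[d]$ of size $t$, give weight $1$ to the classes in $S\cup\{m\}$ and weight $1/4$ to the rest. The resulting classifier predicts $m$ exactly when $x_S=0$.

Write $\chi_I(x)=(-1)^{\sum_{i\in I}x_i}$, and define

$$\psi_S=2^{-t}\sum_{I\subseteq S,\ |I|\ge t/4}\chi_I.$$

The same sum over all $I\subseteq S$ equals $\mathbf 1[x_S=0]$. By Hoeffding's inequality, $\psi_S$ differs from this indicator by at most $e^{-t/8}\le1/4$.

Let $D_S$ have $\eta_m=(1/2+\psi_S)/m$, with the remaining probability divided equally among the other classes. For $j\le d$, we have $\eta_m-\eta_j=(\psi_S-1/2)/d$. This is at least $1/(4d)$ when $x_S=0$, and at most $-1/(4d)$ otherwise. The reweighting above is thus Bayes optimal.

If $h$ has regret at most $1/(16m^2)$, the events $\{h=m\}$ and $\{x_S=0\}$ differ with probability at most $1/(4m)\le2^{-t}/4$. For distinct $S$ and $S'$, the events $\{x_S=0\}$ and $\{x_{S'}=0\}$ differ with probability at least $2^{-t}$. A fixed classifier therefore succeeds for at most one $S$.

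Let $D_0$ be obtained by replacing $\psi_S$ with zero. The expectations of a query $\Phi$ under $D_S$ and $D_0$ differ by $m^{-1}\mathbb E[\psi_S\Psi]$, where

$$\Psi(x)=\Phi(x,m)-\frac1d\sum_{j\le d}\Phi(x,j)\in[-2,2].$$

For uniformly random $S$, Cauchy–Schwarz and Parseval's identity bound the mean square of this difference by

$$\frac{2^{-t}}{m^2}\sum_{|I|\ge t/4}\widehat\Psi(I)^2\,\Pr[I\subseteq S]\le(t/d)^{t/4}.$$

Fix the algorithm's randomness and answer every query according to $D_0$. By Markov's inequality, these answers are valid for all but a $Q\tau^{-2}(t/d)^{t/4}$ fraction of the sets $S$. The resulting output succeeds for at most one set. Averaging over the randomness gives

$$\frac23\le Q\tau^{-2}(t/d)^{t/4}+\binom dt^{-1},$$

which proves the bound. ∎

**Proof of Theorem 10.** We use the correction procedure from multicalibration (Hébert-Johnson et al., 2018). Our tests compare a class with several independent draws from a distribution, a device also used for stable lotteries (Cheng et al., 2019).

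Let $h^*=h_{\vartheta^*}$. Let $\prec_x$ order the classes by their scores under $\vartheta^*$, including the tie rule, so that $h^*(x)$ is highest. Put $\rho=\lceil2/\gamma\rceil$, and let $\epsilon'>0$ be fixed below. Maintain a probability vector $p(x)$, initially uniform, and set $g(x)=\arg\max_kp_k(x)$.

An *audit* is a pair $(i,a)$, where $i$ is a class and $a(x)\in[0,1]$ is a product of:

- one indicator $\mathbf 1[g(x)=k]$;
- at most $\rho$ coordinates of $p(x)$, with repetition allowed;
- at most $\rho+1$ indicators of open or closed halfspaces, each applied to some pair $(\phi_l(x),\phi_{l'}(x))\in\mathbb R^{2d}$.

Its *value* is $\mathbb E[a(x)(\mathbf 1[y=i]-p_i(x))]$.

*Step 1: a poor classifier fails an audit.* Define $v_i(x)=\big(\sum_{l\preceq_xi}p_l(x)\big)^\rho$. Then $v_{h^*(x)}(x)=1$. The sum $\sum_ip_iv_i$ is an upper Riemann sum for $z^\rho$ on $[0,1]$, with interval lengths $p_i$. It exceeds the lower sum by at most $\max_ip_i$. Hence

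$$\sum_ip_iv_i\le\max_ip_i+\frac1{\rho+1}\le p_{g(x)}+\frac\gamma2.$$

On the region $V_{kj}=\{x:\ g(x)=k,\ k\prec_xj\}$, class $k$ is never optimal. On this region,

$$\sum_i(\eta_i-p_i)(v_i-\mathbf 1[i=k])\ge\eta_{h^*(x)}-\eta_k-\frac\gamma2\ge\frac\gamma2.\tag{5}$$

If $\Pr[g\ne h^*]>\epsilon'$, some $V_{kj}$ has probability at least $\epsilon'/m^2$. Integrate (5) over this region and expand each $v_i$. The result is a signed sum of at most $2m^{\rho+1}$ audit values. One of them has magnitude at least

$$\zeta=\frac{\gamma\epsilon'}{4m^{\rho+3}}.$$

*Step 2: correcting failed audits.* In each round, take a fresh sample of size $N=\operatorname{poly}(m,d,\rho,1/\zeta,\log(1/\delta))$. By VC uniform convergence, it estimates all audit values within $\zeta/3$, except with probability $\delta\zeta^2/200$. The distinct audits on this sample can be enumerated in time $(mN)^{O(d\rho)}$.

If every estimate has magnitude below $2\zeta/3$, stop. Step 1 then gives $\Pr[g\ne h^*]\le\epsilon'$.

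Otherwise, choose an audit whose estimate has magnitude at least $2\zeta/3$. Add $\pm(\zeta/3)a(x)$ to $p_i(x)$, using the sign of the estimate, and project onto the simplex. This decreases $\mathbb E\|p-\eta\|_2^2$ by at least $\zeta^2/9$. To control bit lengths, round $p(x)$ to a rational grid point of the simplex within distance $\zeta^2/100$. The decrease is still at least $\zeta^2/18$. The potential starts at most $2$, so there are at most $36/\zeta^2$ updates. All estimates are accurate with probability at least $1-\delta/3$.

*Step 3: recovering the parameters.* The family $\{h_\vartheta\}$ induces at most $(O(nm^2))^{md}$ labelings of $n$ points, by counting sign patterns of linear forms. The realizable VC bound gives a sample size $n_0=\tilde O((md+\log(1/\delta))/\epsilon)$ such that, with probability $1-\delta/3$, every $h_\vartheta$ agreeing with $h^*$ on the sample has disagreement at most $\epsilon$.

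Take $\epsilon'=\delta/(3n_0)$, and label $n_0$ fresh points using $g$. With probability at least $1-\delta/3$, all these labels agree with $h^*$. A linear program then finds a consistent $\vartheta$. Since $N=(md/(\gamma\epsilon\delta))^{O(\rho)}$, the total time is $(md/(\gamma\epsilon\delta))^{O(d\rho^2)}$, as claimed. ∎
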